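# Optimal Axiom Weakening Is Uncomputable in EL⊥

Claude

*Autonomous unpublished manuscript*

**Abstract.** Axiom weakening repairs an inconsistent ontology by replacing faulty axioms with weaker ones, so as to lose as little knowledge as possible. We show that the best such repair cannot be computed, even in the tractable description logic EL⊥. Suppose that two faulty axioms are each replaced by one weaker EL⊥ axiom and the rest of the ontology is kept. It is undecidable whether this can restore consistency and preserve the class hierarchy of the original TBox. The result holds for the refinement operators of Troquard et al., for every sound extension of them within EL⊥, and for weakening by entailment as in the gentle repairs of Baader et al. For the refinement operators, it is even undecidable whether weakening can preserve one more atomic subsumption than removing the faulty axioms. In contrast, optimal repairs are computable if the weaker axioms may be arbitrary ALC consequences.

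## Introduction

Deleting an axiom to resolve an inconsistency also deletes its harmless consequences. Troquard et al. (2018) therefore proposed to *weaken* the axiom, by repeatedly specialising its left-hand side and generalising its right-hand side. They measured a repair by the class hierarchy it entails, and found experimentally that random weakening tends to do better than removal. They also proved that recognising a single refinement step is no harder than subsumption.

This leaves open the question that motivates the method: can one find the weakening that preserves the most? There are reasons to expect so. The class hierarchy is finite, so a best repair always exists. In EL⊥, each step has finitely many outcomes and each candidate can be evaluated in polynomial time. And if these particular operators behaved badly, one could hope to design better ones.

We show that the answer is negative, and that stronger operators within EL⊥ do not help. From a set of Wang tiles we construct an EL⊥ ontology with two faulty axioms, each of which is to be replaced by one EL⊥ axiom.

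- If the tiles admit a periodic tiling, the refinement operators reach a repair that preserves the entire class hierarchy of the TBox.
- Otherwise no repair preserves it, even if each faulty axiom may be replaced by any EL⊥ inclusion that follows from it and the non-faulty part of the TBox.

One reduction thus covers every notion of weakening between these extremes.

After the preliminaries we prove this result. We then apply it to the repair algorithm of Troquard et al., and show that admitting ALC weakenings removes the obstacle. Finally, we compare weakening with removal and discuss related work.

## Preliminaries

EL⊥ concepts are given by the grammar

C ::= A | ⊤ | ⊥ | C ⊓ C | ∃r.C.

EL omits ⊥, and ALC adds ¬, ⊔ and ∀. An *ontology* O consists of a finite TBox T(O) of concept inclusions (GCIs) and a finite set of assertions. The semantics is standard (Baader et al. 2017). Consistency and subsumption in EL⊥ are decidable in polynomial time (Baader, Brandt, and Lutz 2005). Since models of a TBox are closed under disjoint union, a consistent ontology entails the same GCIs as its TBox.

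We identify an EL concept with a finite tree whose nodes carry concept names and whose edges carry roles. For an EL TBox T, the *canonical model* can(C, T) is obtained from the tree C by applying the following rule fairly, once per node and axiom: if X ⊑ Y ∈ T and a node satisfies X, glue a fresh copy of Y to that node.

The result is a model of T. It maps homomorphically into every model of T, with the root sent to any prescribed instance of C. Hence its root satisfies D iff T ⊨ C ⊑ D.

**Definition 1** (Troquard et al. 2018). Let R be a consistent ontology, and let sub(R) consist of ⊤, ⊥ and the subconcepts occurring in T(R). The *upward cover* of a concept C contains each D ∈ sub(R) such that R ⊨ C ⊑ D and no member of sub(R) lies strictly between C and D with respect to R. The *downward cover* is dual.

A *generalisation step* on an EL⊥ concept replaces one occurrence of a subconcept by a member of its upward cover. A *specialisation step* uses the downward cover. A *weakening step* on a GCI makes one specialisation step on the left and one generalisation step on the right.

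**Lemma 2** (Troquard et al. 2018).

1. Every member of sub(R) belongs to both of its covers.
2. If C, D ∈ sub(R) and R ⊨ C ⊑ D, then finitely many generalisation steps lead from C to D, and finitely many specialisation steps lead from D to C.
3. Every concept can be generalised to ⊤ in finitely many steps.

**Definition 3.** For a consistent ontology R and a GCI β = (C ⊑ D), we define four sets of EL⊥ GCIs:

- ref(β) contains those obtained from β by finitely many weakening steps;
- side(β) contains all C′ ⊑ D′ with R ⊨ C′ ⊑ C and R ⊨ D ⊑ D′;
- ent(β) contains those entailed by β alone;
- all(β) contains those entailed by T(R) ∪ {β}.

A *weakening method* μ assigns a set μ(β) of EL⊥ GCIs to every R and β. It is *admissible* if always

ref(β) ∩ ent(β) ⊆ μ(β) ⊆ all(β).

We have ref ⊆ side ⊆ all and ent ⊆ all, so all four methods are admissible. Any sound EL⊥ refinement operators that extend those of Definition 1 yield a method between ref and side. The method ent is the reflexive version of the notion of a weaker axiom in Baader et al. (2018).

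**Definition 4.** A *repair problem* consists of an inconsistent ontology O and a maximal consistent subset R, the *reference ontology*, such that O ∖ R is a set of GCIs β₁, …, βₖ. These are the *faulty axioms*. A *μ-repair* is a consistent ontology R ∪ {φ₁, …, φₖ} with φᵢ ∈ μ(βᵢ).

Let Inf(O′) be the set of inclusions between concept names of O that O′ entails. A μ-repair O′ is *lossless* if Inf(O′) = Inf(T(O)). It is *optimal* if Inf(O′) has maximum cardinality among μ-repairs.

For admissible μ, every μ-repair O′ satisfies Inf(O′) ⊆ Inf(T(O)). Optimal μ-repairs exist, since every GCI can be weakened to a tautology.

Troquard et al. compare repairs by their *inferable information content*

IIC(O₁, O₂) = |Inf(O₁) ∖ Inf(O₂)| / |Inf(O₁) △ Inf(O₂)|,

which is set to 1/2 if the two sets agree. A μ-repair is optimal exactly when no μ-repair scores above 1/2 against it.

Our reductions use tilings written as words.

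**Definition 5.** A *helix system* consists of a finite alphabet Σ and relations H, V ⊆ Σ². A *helix of pitch* n ≥ 1 is an infinite word x₁x₂… with (xᵢ, xᵢ₊₁) ∈ H and (xᵢ, xᵢ₊ₙ) ∈ V for all i.

**Lemma 6.** It is undecidable whether a helix system has a helix, even under the promise that it has either a helix of odd pitch or no helix at all.

*Proof.* See the appendix. ∎

Fix such a system. Let L be the set of words a₀…aₙ such that n is odd, (aᵢ, aᵢ₊₁) ∈ H for all i < n, and (a₀, aₙ) ∈ V. This language is regular, and its words have positive even length. Fix a complete deterministic automaton for L, with initial state q₀ and transition function δ.

**Lemma 7.** Let W ⊆ L be finite and non-empty. Suppose that whenever ay ∈ W with a ∈ Σ, the word y is a prefix of a member of W. Then there is a helix.

*Proof.* Take ay ∈ W of maximum length n + 1. A member of W with prefix y has even length, whereas |y| = n is odd. So it has the form yb with b ∈ Σ, and again has maximum length. Iterating gives an infinite word all of whose factors of length n + 1 lie in L. This word is a helix. ∎

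## Complexity

Our main result is the following.

**Theorem 8.** Let μ be any admissible weakening method. It is undecidable whether an EL⊥ repair problem has a lossless μ-repair, and no algorithm computes an optimal μ-repair for every such problem. This holds already for problems with two faulty axioms and five concept names, each satisfiable with respect to T(O).

We first construct a repair problem with three target subsumptions. A helix of odd pitch yields a repair entailing them whose weakenings lie in ref ∩ ent (Lemma 9). Conversely, every all-repair entailing them yields a helix (Lemma 10). We then remove the auxiliary concept names, so that the targets make up the whole class hierarchy (Lemma 11).

The roles are r, t, s₁, s₂, s₃ and the letters of Σ. For a ∈ Σ and w ∈ Σ\*, we abbreviate

⟨ε⟩C = C,  ⟨aw⟩C = ∃r.∃a.⟨w⟩C,  [Σ]C = ∃r.⨅_{a∈Σ} ∃a.C.

A path *spells* a₁…aₙ if its edge labels are r, a₁, …, r, aₙ.

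The EL TBox T₀ consists of the following axioms, for all states q, all a, b ∈ Σ and all i ∈ {0, 1}:

1. S ⊑ G ⊓ U ⊓ ∃t.Z_{q₀};  P ⊑ G ⊓ ∃t.[Σ]S;  N ⊑ G ⊓ ∃t.S.
2. Z_q ⊑ ∃r.⨅_{c∈Σ} ∃c.Z_{δ(q,c)};  Z_q ⊑ A if q is accepting.
3. E ⊑ A ⊓ U ⊓ K₀;  U ⊑ [Σ]U.
4. ⟨a⟩Kᵢ ⊑ K₁₋ᵢ;  K₁ ⊑ A.
5. ∃a.Kᵢ ⊑ ∃b.Uᵢ if a ≠ b;  Uᵢ ⊑ [Σ]U₁₋ᵢ;  U₁ ⊑ A.
6. M ⊑ M ⊓ M;  M ⊑ ⟨a⟩M;  M ⊑ ⟨a⟩B.
7. ⊤ ⊓ ⊤ ⊑ ⊤;  ∃u.⊤ ⊑ ⊤ for u ∈ {r, t} ∪ Σ.
8. Q ⊑ ∃s₁.S ⊓ ∃s₂.P ⊓ ∃s₃.B;  ∃s₁.F ⊓ ∃s₂.F ⊓ ∃s₃.E ⊑ Q′.

Group (8) is used only in the Evaluation section. It never applies in the canonical models built from the other concept names.

The reference ontology R consists of T₀, the three *constraints*

N ⊓ F ⊑ ⊥,  N ⊓ ∃t.K₀ ⊑ ⊥,  N′ ⊓ J ⊑ ⊥,

and the assertions N(o), N′(o′) and B(o′). The faulty axioms are

β₁: G ⊓ ⊤ ⊑ F ⊓ M ⊓ [Σ]\(B ⊓ G),

β₂: B ⊑ E ⊓ J.

We put O = R ∪ {β₁, β₂}. The set of targets is

𝒢 = {S ⊑ F, P ⊑ F, B ⊑ E}.

The disjoint union of can(N, T₀) and can(N′ ⊓ B, T₀) contains none of F, K₀ and J, so R is consistent. Adding β₁ violates a constraint at o, and adding β₂ violates one at o′. Hence (O, R) is a repair problem. The names N and N′ occur on no right-hand side, and any interpretation in which they are empty satisfies the constraints.

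Intuitively, a weakening of β₁ must still apply to S and P, but no longer to N. Its left-hand side lists a set W of words ending in A, and its right-hand side lists a set W′ of words ending in B. The three requirements have these effects:

- Applying to S forces W ⊆ L.
- Applying to P forces every word of W, without its first letter, to lie in W′.
- Not applying to N forces every word of W′ to extend to a word of W. This is because groups (3)–(5) surround a word with all the words that deviate from it.

Since β₂ lies outside R, the weakening of β₁ cannot produce the marker A directly. It has to produce B, which triggers these groups.

**Lemma 9.** If there is a helix of odd pitch, then there are φᵢ ∈ ref(βᵢ) ∩ ent(βᵢ), for i = 1, 2, such that R ∪ {φ₁, φ₂} is consistent and entails 𝒢.

*Proof.* Let n be the pitch. Let W and W′ be the sets of factors of the helix of lengths n + 1 and n, respectively. Then W ⊆ L. Define

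X₁ = ∃r.⨅_{ay∈W} ∃a.⟨y⟩A,

φ₁: G ⊓ ∃t.X₁ ⊑ F ⊓ (⨅_{y∈W′} ⟨y⟩B) ⊓ ⊤,

φ₂: B ⊑ E ⊓ ⊤.

*They are weakenings.* By induction, β₁ entails G ⊑ ⟨y⟩B for every non-empty y. So β₁ ⊨ φ₁, and clearly β₂ ⊨ φ₂.

By Lemma 2.2 and group (7), any occurrence of ⊤ can be specialised to ⊤ ⊓ ⊤, to ∃u.⊤ or to A. This turns the ⊤ on the left of β₁ into ∃t.X₁. By Lemma 2.2 and group (6), M can be generalised to ⨅_{y∈W′} ⟨y⟩B. By Lemma 2.3, the last conjuncts of β₁ and β₂ can be generalised to ⊤. Lemma 2.1 provides idle steps at G, F and B, so the two sides of each axiom can make the same number of steps. Thus φᵢ ∈ ref(βᵢ).

*They entail 𝒢.* The axiom φ₂ gives B ⊑ E. Since W ⊆ L, we have Z_{q₀} ⊑ X₁, so φ₁ applies to S. Hence S ⊑ F, and S ⊑ ⟨y⟩A for all y ∈ W′. As ay ∈ W implies y ∈ W′, we obtain [Σ]S ⊑ X₁. So φ₁ applies to P, and P ⊑ F.

*They are consistent with R.* Put T′ = T₀ ∪ {φ₁, φ₂}, and take the disjoint union of can(N, T′) and can(N′ ⊓ B, T′). The name J does not occur in it, and N occurs only at the first root. Let d be the unique t-successor of that root. It suffices to show that d satisfies neither K₀ nor X₁, for then φ₁ is not applied at the root and all constraints hold.

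No node strictly below d carries G, so φ₁ is not applied there. The node d has one r-successor due to U, and A does not occur below it. It also has one r-successor for each y ∈ W′, which begins a path spelling y and ending in B. The names Kᵢ propagate only along these paths. As n is odd, d receives K₁ but not K₀.

Within the branch for y, every edge added by the first axiom of (5) leaves the path by a different letter. So the only path in that branch spelling y is the original one. The descendants of its endpoint are generated by U and do not carry A. But yb ∈ W for some b ∈ Σ. Hence this r-successor does not witness X₁, and d does not satisfy X₁. ∎

**Lemma 10.** Let φᵢ ∈ all(βᵢ) for i = 1, 2. If O′ = R ∪ {φ₁, φ₂} is consistent and entails 𝒢, then there is a helix.

*Proof.* Write φ₁ as X ⊑ Y. Since O′ is consistent, its TBox entails 𝒢.

*Step 1: the shape of X.* The model can(S, T₀) uses only the names S, G, U, A and Z_q. It therefore satisfies T(R) ∪ {β₂}, and hence φ₂. Its root is not in F, so it violates φ₁. Thus X holds at one of its nodes, and X is an EL concept over those names.

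Next, can(X, T₀ ∪ {β₁}) contains neither N nor N′, so it is a model of T(R) ∪ {β₁}. Its root therefore satisfies Y. In particular, Y is an EL concept without N and N′.

It follows that 𝒥 = can(P, T₀ ∪ {β₂, φ₁}) is a model of T(O′), so its root is in F. Only φ₁ can put F there. Hence F is a top-level conjunct of Y, and φ₁ is applied at the root. Before that application, the root has no labels other than P and G, and its only possible successor is a t-successor. As X does not contain P, each top-level conjunct of X other than ⊤ is G or has the form ∃t.Xⱼ.

The conjunct G is present. Otherwise β₁ would never be applied at the root of can(X, T₀ ∪ {β₁}), and that root would not be in F. So, up to equivalence,

X = G ⊓ ∃t.X₁ ⊓ … ⊓ ∃t.Xₘ.

The only G-node of can(S, T₀) is its root. Hence T₀ ⊨ S ⊑ X, and each Xⱼ maps homomorphically into the unfolding of the automaton produced by (2). In particular, the paths of Xⱼ alternate between r-edges and Σ-edges, starting with r, and Xⱼ uses only the names A and Z_q.

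Let W be the set of words spelled in some Xⱼ by a path from the root to a node labelled A. Every A-node of an Xⱼ ends such a path, W is finite, and W ⊆ L.

If O′ entailed S ⊑ Xⱼ for all j, it would entail N ⊑ X, hence N ⊑ F, and would be inconsistent. Therefore

(∗) O′ ⊭ S ⊑ Xⱼ for some j.

In particular m ≥ 1. Also W ≠ ∅: otherwise each Xⱼ could contain only names Z_q, which Step 3 excludes, and then (3) would give S ⊑ U ⊑ Xⱼ. Steps 2 and 3 do not use that W is non-empty.

*Step 2: the shape of Y.* In can(X, T₀ ∪ {β₁}), the name G never occurs below a t-edge. Those subtrees are therefore built by T₀ alone. So every top-level conjunct ∃t.Y′ of Y follows from X under T₀. We delete these conjuncts, which leaves O′ unchanged up to equivalence, and form 𝒥 with the new φ₁.

What remains of Y maps into the part of the canonical model generated by β₁ and (6). It uses only the names G, F, M and B, and only r and the letters of Σ as roles. Every path to a labelled node spells a word. Define

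W′ = {y ∈ Σ\* : T₀ ⊨ Y ⊑ ⟨y⟩B}.

Since O′ entails S ⊑ Y and B ⊑ E, it entails S ⊑ ⟨y⟩E for every y ∈ W′. If such a y had even length, (3) and (4) would give S ⊑ K₀, violating the second constraint at o. So all words of W′ have odd length.

*Step 3: if ay ∈ W, then y ∈ W′.* The root of 𝒥 satisfies X and has a unique t-successor d. So d satisfies every Xⱼ. Let Δ be the set of nodes reachable from d without using t. The *level* of a node of Δ is the number of Σ-edges on its path from d. No node of Δ carries a name Z_q. As the Xⱼ do not use t, they contain no name Z_q either.

The S-nodes of 𝒥 are the nodes d_a, for a ∈ Σ, created by the axiom for P. The path from d to d_a spells a. These nodes and the root are the only nodes with t-successors. Since m ≥ 1, φ₁ is applied nowhere else.

Consequently, every occurrence of B in Δ comes from a copy of Y at some d_a, possibly extended by (6). Its path from d spells ay for some y ∈ W′, so its level is even. The name E occurs only at B-nodes.

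By induction on the construction of 𝒥, the names Kᵢ and Uᵢ occur in Δ only at levels congruent to i modulo 2:

- group (3) places K₀ at even levels;
- group (4) flips the index while moving up one level;
- the first axiom of (5) places Uᵢ at the level of a Kᵢ-node;
- the second axiom of (5) flips the index while moving down one level.

Within Δ, the name A arises only from E, K₁ or U₁. So every A-node of even level is a B-node.

If ay ∈ W, then some path from d spells ay and ends in an A-node. Its level is even because W ⊆ L. It is therefore a B-node, and y ∈ W′.

*Step 4: every y ∈ W′ is a prefix of a member of W.* Suppose that y ∈ W′ is not. Let e be an instance of S in a model of O′. We choose elements e_w and e′_w for all w ∈ Σ\*, with e_ε = e, an r-edge from e_w to e′_w, and an a-edge from e′_w to e_{wa} for each a ∈ Σ. Write π(w) = (|w| + 1) mod 2.

- For the prefixes w of y, follow a path witnessing ⟨y⟩E at e. Since |y| is odd, (3) and (4) give e_w ∈ K_{π(w)}.
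- Suppose that wa is a prefix of y and b ≠ a. The first axiom of (5), applied at e′_w, supplies e_{wb} ∈ U_{π(wb)}. The second supplies the elements for all extensions v of wb, with e_v ∈ U_{π(v)}.
- As e_y ∈ U, group (3) supplies the remaining elements, for y and its extensions.

If |w| is even and y is not a prefix of w, then e_w lies in K₁ or U₁, and hence in A. By assumption, this covers every w ∈ W.

Now map each node of Xⱼ to the element e_w or e′_w determined by its path. The only name in Xⱼ is A, so this map is a homomorphism, and e satisfies Xⱼ. This holds for all j and all e, contradicting (∗).

By Steps 3 and 4, the finite non-empty set W ⊆ L satisfies the hypothesis of Lemma 7. ∎

To control the class hierarchy, choose any set of *visible* concept names. Let σ replace every other name C by ∃p_C.⊤, where p_C is a fresh role. This translation preserves and reflects consistency and entailment: in one direction interpret p_C as the identity on C, and in the other interpret C as the domain of p_C. So (σO, σR) is again a repair problem.

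**Lemma 11.** Lemmas 9 and 10 also hold with R, β₁, β₂ and 𝒢 replaced by their images under σ.

*Proof.* For Lemma 9, take σφ₁ and σφ₂. The refinement argument uses only subsumptions and membership in sub(R), and σ preserves both.

For Lemma 10, let ψᵢ ∈ all(σβᵢ), and suppose that σR ∪ {ψ₁, ψ₂} is consistent and entails σ𝒢. Let ℐ be the disjoint union of the canonical models of σS, σP and σB with respect to σ(T₀ ∪ {β₁, β₂}). The concepts σN and σN′ are empty in ℐ. So ℐ satisfies T(σO), and hence both ψᵢ. Every p_C-successor in ℐ is an unlabelled leaf.

Call ψᵢ *unused* if its left-hand side is empty in ℐ. If ψᵢ is used, both of its sides have instances in ℐ, so both are equivalent to σ-images of EL concepts. Let T′ consist of σT₀ and the used ψᵢ.

The canonical models of σS, σP and σB with respect to T′ map homomorphically into ℐ. They therefore satisfy the unused ψᵢ and the translated constraints vacuously. Thus they are models of the TBox of the repair, and T′ ⊨ σ𝒢.

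We may therefore replace each unused ψᵢ by ⊤ ⊑ ⊤. This preserves consistency and the entailment of σ𝒢. Undoing σ gives axioms to which Lemma 10 applies. ∎

*Proof of Theorem 8.* Let S, P, F, B and E be visible. Their canonical models with respect to T₀ ∪ {β₁, β₂} contain neither N nor N′, so they are models of T(O). The visible labels of their roots are {S, F}, {P, F}, {F}, {B, E} and {E}, respectively. Hence the five names are satisfiable, and the non-trivial members of Inf(T(σO)) are exactly those of 𝒢.

By Lemma 11 and admissibility, (σO, σR) has a lossless μ-repair if there is a helix of odd pitch, and has none if there is no helix. Lemma 6 gives undecidability.

If a lossless μ-repair exists, then every optimal μ-repair is lossless. Computing an optimal one and testing whether it entails 𝒢 would therefore decide the same problem. ∎

For weakening by entailment, a single atomic axiom suffices, provided that the subsumptions to be preserved are part of the input.

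**Theorem 12.** Given an EL TBox T and atomic inclusions A ⊑ B, α₁ and α₂, it is undecidable whether A ⊑ B entails an EL GCI φ such that T ∪ {φ} entails α₁ and α₂ but not A ⊑ B. The same holds if φ need only be entailed by T ∪ {A ⊑ B}.

*Proof.* See the appendix. ∎

## Repairing Ontologies

Definition 4 keeps the reference ontology fixed, whereas the algorithm RepairOntologyWeaken of Troquard et al. need not. While the current ontology is inconsistent, it selects an axiom and makes one weakening step with respect to R. On a concept assertion, such a step generalises the concept.

In the variant `rand`, any axiom can be selected. The variant `mis` samples minimal inconsistent subsets and selects an axiom occurring in the largest number of them. We call `mis` *exhaustive* if it uses all minimal inconsistent subsets.

**Theorem 13.** Consider the runs of RepairOntologyWeaken on an EL⊥ repair problem with its given reference ontology.

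1. For `rand`, it is undecidable whether some run returns an ontology entailing a given finite set of axioms.
2. For exhaustive `mis`, no algorithm always finds a run whose output O′ maximises |Inf(O′)|.

*Proof.* We use the problems from the proof of Theorem 8, and omit σ.

(1) Take R ∪ 𝒢 as the given set. If there is a helix of odd pitch, follow the weakening sequences of Lemma 9. Should the run stop early, its output still entails R ∪ {φ₁, φ₂}, and hence 𝒢.

Conversely, every output consists of consequences of R and of some φ₁ ∈ ref(β₁) and φ₂ ∈ ref(β₂). If it entails R ∪ 𝒢, it is equivalent to R ∪ {φ₁, φ₂}. Lemmas 10 and 11 then give a helix.

(2) Add to R two further equivalent copies of each of its axioms, made syntactically distinct by conjuncts ⊤. This preserves the meaning of R and only enlarges sub(R), so Lemmas 9–11 still apply.

A minimal inconsistent subset contains at most one of three copies, and the copies are interchangeable. So each axiom of R lies in at most a third of these subsets. Each such subset contains one of the at most two current axioms outside R, so one of those lies in at least half. Thus no axiom of R is ever selected, and every output is a ref-repair.

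If there is a helix of odd pitch, advance whichever axiom is selected along its sequence from Lemma 9. Once one axiom has reached its target φᵢ, the set R ∪ {φᵢ} is consistent. The other axiom then lies in every minimal inconsistent subset and can be selected. Hence some run returns a lossless repair. If there is no helix, no run does. Finding a best run would therefore contradict Lemma 6. ∎

These results depend on the weakenings staying within EL⊥. With the constructors of ALC, any finite set of consequences of the TBox can be retained exactly.

**Theorem 14.** Let (O, R) be an ALC repair problem with faulty axioms β₁, …, βₖ, and let 𝒲 be a finite set of GCIs entailed by T(O). One can compute ALC GCIs φᵢ with βᵢ ⊨ φᵢ such that R ∪ {φ₁, …, φₖ} is equivalent to R ∪ 𝒲.

Consequently, if each βᵢ may be replaced by any ALC GCI that it entails, then an optimal repair is computable, and a lossless repair exists iff R ∪ Inf(T(O)) is consistent. For EL⊥ inputs, this last test takes polynomial time.

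*Proof.* Write βᵢ as ⊤ ⊑ Dᵢ and 𝒲 as ⊤ ⊑ D. Let □ᵐC be the conjunction of all ∀r₁.…∀rⱼ.C with 0 ≤ j ≤ m, over the roles of O and 𝒲.

Suppose that an element of a model of T(R) satisfies □ᵐDᵢ for all m and i. The submodel it generates is then a model of T(O), so the element satisfies D. By compactness, there is an m with

T(R) ⊨ □ᵐD₁ ⊓ … ⊓ □ᵐDₖ ⊑ D.

Such an m can be found by successive subsumption tests.

Let φᵢ be ¬D ⊑ □ᵐDᵢ. It follows from βᵢ, and it also follows from 𝒲. Together with T(R), the φᵢ entail ¬D ⊑ D, and hence 𝒲. This proves the equivalence.

For every repair O′, the set Inf(O′) is a subset of Inf(T(O)) consistent with R. Taking 𝒲 to be a largest such subset gives the remaining claims. ∎

## Evaluation

The experiments of Troquard et al. ask whether weakening preserves more of the class hierarchy than removal. For a given repair problem, removing the faulty axioms yields R. Even this comparison cannot be settled algorithmically.

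**Theorem 15.** Let μ be a weakening method with ref ⊆ μ ⊆ side. It is undecidable whether an EL⊥ repair problem has a μ-repair O′ with IIC(O′, R) > 1/2. This holds already for two faulty axioms and two concept names.

*Proof.* Let only Q and Q′ be visible. The canonical models of Q′ and Q show that T(σO) ⊭ Q′ ⊑ Q and σR ⊭ Q ⊑ Q′. So a repair scores above 1/2 against σR iff it entails Q ⊑ Q′. If there is a helix of odd pitch, Lemma 11 and group (8) provide such a repair.

Conversely, let O′ be a side-repair that fails to entail some member of σ𝒢. The concepts σS, σP and σB are satisfiable with respect to T(σO), and hence with respect to T(O′). By disjoint union, some model of T(O′) has respective instances d₁, d₂, d₃ of them, at least one of which refutes its target.

Add a new element e, labelled only Q, with an sⱼ-edge to dⱼ for j = 1, 2, 3. This changes no concept at the old elements. The result satisfies T(σR), because the second axiom of (8) does not apply at e.

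Under T(σR), the left-hand sides of the two weakenings are subsumed by σG and σB, respectively. Neither concept holds at e, so the weakenings are satisfied too. Hence O′ ⊭ Q ⊑ Q′.

Thus a side-repair that entails Q ⊑ Q′ entails σ𝒢, and Lemma 11 gives a helix. ∎

In these problems, the best possible gain over removal is either zero or one subsumption. So no algorithm returning such μ-repairs can guarantee any positive fraction of the best gain.

## Related Work

The operators, the repair algorithm and the measure IIC are taken from Troquard et al. (2018). Their complexity results concern one refinement step and are compatible with ours. Confalonieri et al. (2022) proved almost-certain termination of random weakening in ALC, and Bernard, Kutz, and Troquard (2023) extended the method to SROIQ. Termination guarantees that some repair is reached, but says nothing about its quality.

The closest negative results are those of Baader et al. (2018). They showed that logically strongest repairs need not exist in EL, and that two large weakening relations behave poorly. They then turned to relations that change only right-hand sides. Kriegel (2022) computes optimal repairs of EL TBoxes with fixed left-hand sides. These restricted approaches are not admissible methods in our sense. Our obstacle is different from non-existence: the objective is finite and an optimum always exists, yet it cannot be found.

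Fitting an EL⊥ ontology to positive and negative query examples is decidable when its axioms can be chosen freely and their number is unrestricted (Grosser and Lutz 2026). In our reduction, one unknown axiom must serve several purposes at once. A similar effect underlies the undecidability of simultaneous rigid E-unification (Degtyarev and Voronkov 1996).

Lemma 7 uses an extremal length to rule out errors, an idea familiar from unreliable channel and counter machines (Abdulla and Jonsson 1996; Mayr 2003). Theorem 14 combines the standard modal reduction of global to local consequence with the disjunctive weakening familiar from belief contraction.

## Conclusions

When each faulty axiom is replaced by one EL⊥ axiom, the repair that preserves most of the class hierarchy is uncomputable for every admissible weakening method. A tool that guarantees optimality must therefore restrict its inputs, give up some weakenings that the refinement operators reach, or leave this setting, for instance by using ALC axioms.

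Two questions remain open. Our reference ontologies are cyclic, and we do not know the status of acyclic ones. Also, Theorem 8 uses two faulty axioms, while Theorem 12 treats a single axiom only for entailment-based methods. We do not know whether preserving given subsumptions is decidable for a single faulty axiom under the method side.

## Appendix

**Proof of Lemma 6.** It is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling of the plane (Gurevich and Koryakov 1972). Given a tile set, let Σ consist of its tiles and of a *seam* [c, c′] for every pair of colours. This seam has left colour c and right colour c′.

- H relates x to x′ if they are not both seams and the right colour of x is the left colour of x′.
- V relates a tile x to a tile x′ if the top colour of x is the bottom colour of x′. It also relates every seam [c, c′] to every seam [c′, c″].

Suppose that there is a doubly periodic tiling, and choose an even horizontal period p. Let wⱼ list the tiles in columns 1, …, p of row j. The left colour of its first tile and the right colour of its last tile are the same colour cⱼ. Then

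w₀ [c₀, c₁] w₁ [c₁, c₂] …

is a helix of odd pitch p + 1.

Conversely, take a helix of any pitch n. Its factors of length n at some positions k < l coincide. Repeating xₖ…xₗ₋₁ in both directions gives a periodic word, indexed by ℤ, that satisfies both helix conditions. In this word, xᵢ is a seam iff xᵢ₊ₙ is.

Let Ω be the set of tile positions modulo the period. It is finite, and it is non-empty because seams are never adjacent. For i ∈ Ω, put

- v(i) = i + n;
- h(i) = i + 1 if xᵢ₊₁ is a tile, and h(i) = i + 2 − n otherwise.

In the last case, xᵢ₊₁₋ₙ is a seam whose right colour is the left colour of xᵢ₊₁, which is the right colour of xᵢ. So in both cases, x_{h(i)} is a tile that fits to the right of xᵢ. The tile x_{v(i)} fits above xᵢ.

The map h is injective: from j = h(i) we recover i as j − 1 if xⱼ₋₁ is a tile, and as j − 2 + n otherwise. It commutes with v, since the seam positions are invariant under adding n. Thus h and v are commuting permutations of Ω. Fix i₀ ∈ Ω, and place the tile at position hᵃvᵇ(i₀) on the point (a, b) ∈ ℤ². This is a doubly periodic tiling. ∎

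**Proof of Theorem 12.** We again reduce from Lemma 6. By a product construction, assume that each state of the automaton for L determines the parity of the length of the words leading to it. For w = a₁…aₙ, write ∃w.C for ∃a₁.…∃aₙ.C. With a new role f, let T contain, for all a ∈ Σ and all states q:

- S ⊑ ∃f.A ⊓ Z_{q₀} and P ⊑ ∃f.A ⊓ ⨅_{c∈Σ} ∃c.S;
- Z_q ⊑ ∃a.Z_{δ(q,a)}, and Z_q ⊑ A if q is accepting;
- ∃a.B ⊑ A ⊓ K, ∃a.K ⊑ K and ∃f.B ⊑ F.

Let α₁ be S ⊑ K and α₂ be P ⊑ F. Put T⁺ = T ∪ {A ⊑ B}.

Suppose that there is a helix of odd pitch n, and let W be its set of factors of length n + 1. Take

φ: ∃f.A ⊓ ⨅_{w∈W} ∃w.A ⊑ ∃f.B ⊓ ⨅_{w∈W} ∃w.B.

This axiom follows from A ⊑ B. It applies to S, which gives S ⊑ K and S ⊑ ∃y.A for every factor y of length n. It therefore applies to P, which gives P ⊑ F. A single point labelled only A, without edges, satisfies T ∪ {φ} and refutes A ⊑ B.

Conversely, let φ = (X ⊑ Y) follow from T⁺, and suppose that T ∪ {φ} entails α₁ and α₂ but not A ⊑ B. The model can(S, T) does not contain K, so X holds at one of its nodes. Thus X uses only the names S, A and Z_q.

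In 𝒥 = can(P, T ∪ {φ}), the f-successors supplied by T never receive B, because A ⊑ B is not entailed. Since the root receives F, the axiom φ is applied there, and Y has a top-level conjunct F or ∃f.Y′. So the root of can(X, T⁺) has an f-successor, and X has a top-level conjunct S or ∃f.X′.

It follows that X holds at the root of can(S, T). Hence Y holds at the root of can(S, T⁺), which is the same tree with additional labels from {A, B, K, F}. In both X and Y, therefore, S and f-edges occur only at the root, and Z_q occurs only at depths of the parity of q.

Consider 𝒥 just before φ is applied at its root. So far, φ can have been applied only at the Σ-successors of the root. The subtree at each of them thus maps homomorphically into can(S ⊓ Y, T). At this stage S occurs only at depth one, and Z_q occurs only at depths of the parity opposite to that of q. Since X holds at the root, the only name in X is A.

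Let W be the set of Σ-words leading from the root of X to an A-node. It is a finite subset of L. The model can(X, T⁺) is the tree X with additional labels. By induction on its construction:

(†) if a node of can(X, T⁺) reached by a Σ-word y carries A, B or K, then y is a prefix of a member of W.

If W were empty, Y would have no B or K on a Σ-path from its root. Applying φ could then never yield S ⊑ K. So W ≠ ∅.

Finally, let ay ∈ W with a ∈ Σ. The match of X at the root of 𝒥 gives T ⊨ S ⊓ Y ⊑ ∃y.A. The word y has odd length, and the Σ-branches generated by S carry A only at even depths. Hence T ⊨ Y ⊑ ∃y.A, and so T⁺ ⊨ X ⊑ ∃y.A. By (†), y is a prefix of a member of W. Lemma 7 gives a helix. ∎
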